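# Oracle Inequalities for Corrupted Compressed Sensing with General and Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of an $s$-sparse signal $x_0\in\mathbb R^n$ from $b=Ax_0+f_0+e\in\mathbb R^m$, $m\le n$. The matrix $A$ is standard Gaussian and the noise $e$ has i.i.d. entries. The corruption $f_0$ has at most $\varepsilon m$ nonzero entries, $\varepsilon\le1/40$, and may depend on $A$ and $x_0$ but not on $e$. Let $d=s\log(\mathrm en/s)$ and let $m/d$ be large.

For fixed $\varepsilon$ and every noise density of bounded variation, we determine the minimax error up to constant factors in the error and in $m$. It is $\varepsilon$ divided by the bandwidth needed to approximate the density to accuracy $\sqrt{d/m}$. No matrix of comparable Frobenius norm does better. If $m\le d^{4/3}$, one estimator attains this error knowing only bounds on the scale, the first absolute moment and the variation of the density.

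Suppose next that only moment bounds $\mathbb E|e_j|^k\le\sigma_1\cdots\sigma_k$ are known, with $(\sigma_k)$ nondecreasing and doubling. For $\varepsilon\ge(d/m)^{1/4}$, the minimax error has order $\varepsilon/\sum_{k\le\log(m/d)}\sigma_k^{-1}$. Hence uniformly consistent recovery at fixed $\varepsilon$ is possible exactly under Carleman's condition. For small $\varepsilon$, a polynomial-time estimator attains this last rate up to a factor $\sqrt{\log(1/\varepsilon)}$, and it extends to approximately sparse signals.

*Mathematics subject classification:* 94A12, 62C20, 62F35, 26E10.

*Key words:* Corrupted compressed sensing, Oracle inequality, Minimax rate, Band-limited approximation, Quasianalytic class.

## 1. Introduction

### 1.1. Corrupted compressed sensing problem

In corrupted compressed sensing, one observes

$$b=Ax_0+f_0+e,\qquad \|x_0\|_0\le s,\quad \|f_0\|_0\le t. \tag{1.1}$$

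Here $A\in\mathbb R^{m\times n}$ has rows $a_1,\dots,a_m$, the vector $f_0$ contains gross errors of any size, and $e$ is dense noise. Stable recovery by convex programming was established in [5, 14, 15, 18]. Unless stated otherwise, the entries of $A$ are independent $\mathcal N(0,1)$ variables. We write

$$d=s\log(\mathrm en/s),\qquad \eta=\sqrt{d/m},\qquad \varepsilon=t/m .$$

The entries of $e$ are i.i.d. with law $\mu$, and we regard $(x_0,f_0)$ as the unknown parameter of a model with a given matrix. Thus the positions and values of the corruptions may be chosen with knowledge of $A$, $x_0$ and $\mu$, but not of the realized noise. In statistics, this is the mean-shift outlier model [19].

For a family $\mathcal P$ of noise laws, the *minimax error* $\mathcal R(A,\mathcal P)$ is the infimum of all $r$ for which some estimator satisfies

$$\mathbb P\big(\|\hat x-x_0\|_2\le r\big)\ge0.9\quad\text{for all }\mu\in\mathcal P\text{ and all }x_0,f_0\text{ in (1.1)}.$$

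The probability here is over the noise only.

### 1.2. Oracle inequalities and minimax rates

An oracle inequality compares an estimator with an ideal one that has extra information. Candès and Tao [6] proved such an inequality for compressed sensing, with an oracle that knows the best support. Yin and Li [20] considered (1.1) with $\mathcal N(0,\sigma^2)$ noise and gave a joint inequality for the signal and the corruption. In our normalization, its worst-case form is

$$\|\hat x-x_0\|_2^2\lesssim\sigma^2(s+t)\log(n+m)/m .$$

As their Remark 2.1 explains, the corruption term can make a joint bound uninformative about the signal. One would therefore like to know how much the corruption must cost the signal.

Dalalyan and Thompson [8] obtained the error $\sigma(\eta+\varepsilon)$ up to logarithmic factors. Minsker, Ndaoud and Wang [16] obtained $\sigma(\eta+\varepsilon\log(1/\varepsilon))$ for sub-Gaussian noise. These bounds do not tend to zero at fixed $\varepsilon$. They also cover corruptions that depend on $e$, for which the term $\sigma\varepsilon$ is unavoidable [9, Section 5.1].

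Diakonikolas, Gao, Kane, Pensia and Xie [9] considered a different model, with Gaussian noise, no sparsity, and arbitrary responses at *random* positions. Its minimax rate is $\sigma(\sqrt{n/m}+\varepsilon/\sqrt{\log(\mathrm e+m\varepsilon^2/n)})$, and they gave evidence that efficient algorithms cannot attain it.

Mean-shift contamination is better understood for a location parameter, where Fourier methods give sharp results for Gaussian noise [3, 11, 13]. The closest work for general noise is by Diakonikolas, Iakovidis, Kane and Liu [10]. For a known law, they bound the sample complexity through the value of the characteristic function at one frequency, called a Fourier witness. Their upper and lower bounds differ polynomially. For Laplace noise and error $r$, they have orders $r^{-4}$, up to logarithms, and $r^{-1/2}$. If the law is only known to be centered and sub-Gaussian, a location parameter cannot be estimated consistently at fixed $\varepsilon$; see [16, Theorem 2.3] for designs with an intercept.

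### 1.3. Our contributions

Throughout, we assume that

$$m\le n,\qquad 1\le t\le m/40,\qquad \eta\text{ is below a sufficiently small constant}. \tag{1.2}$$

Firstly, we identify the error of an oracle that knows the noise density $p$. Let $T_p(\theta)$ be the smallest bandwidth at which $p$ can be approximated to accuracy $\theta$ (Definition 2.1). For every density of bounded variation and $\eta\le c\varepsilon$, we prove that, with high probability over $A$,

$$\frac{c\,\varepsilon}{T_p(c\sqrt\varepsilon\,\eta)}\le\mathcal R(A,\{p\})\le\frac{C\,\varepsilon}{T_p(C\eta/\varepsilon)}. \tag{1.3}$$

Once the unit of measurement is fixed, the constants depend only on the variation of $p$. At fixed $\varepsilon$, the two sides differ only by constant factors in the error and in $m$. When $m\le d^{4/3}$ and the first absolute moment is bounded, the upper bound is attained without knowing $p$. See Theorems 2.1 and 2.2.

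Secondly, we allow arbitrary laws, possibly asymmetric or singular, subject to $\mathbb E|e_j|^k\le\sigma_1\cdots\sigma_k$. For a nondecreasing doubling sequence $(\sigma_k)$ and $\varepsilon\ge\sqrt\eta$, the minimax error has the exact order

$$\varepsilon\Big/\sum_{k\le\log(m/d)}\frac1{\sigma_k}. \tag{1.4}$$

In particular, a fixed fraction of corruptions permits consistent recovery under unknown sub-Gaussian noise, in contrast with the location problem. See Theorem 3.1.

Finally, for small $\varepsilon$, we attain (1.4) in polynomial time up to a factor $\sqrt{\log(1/\varepsilon)}$. See Theorem 4.1, which also covers approximately sparse signals.

The idea behind these results is as follows. A corruption that does not see the noise acts on the law of the residuals by convolution. Its effect at a given frequency is therefore at most $2\varepsilon$ times the content of the noise at that frequency, however small this content is. An error $\delta$ in the signal changes phases at frequency $T$ by about $T\delta$. So the error becomes visible at $\delta\approx\varepsilon/T$, where $T$ is the highest frequency at which the noise can be detected.

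### 1.4. Organization and notations

Section 2 treats individual densities, Section 3 treats moment classes, and Section 4 gives the algorithm. Section 5 contains conclusions and comments.

The letters $c,C$ denote positive constants that may change from line to line. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$. Euler's number is $\mathrm e$. For $y,y'\in\mathbb C^m$, put

$$\|y\|_m=\|y\|_2/\sqrt m,\qquad \langle y,y'\rangle_m=\frac1m\sum_jy_jy_j',\qquad \operatorname{av}(y)=\langle\mathbf 1,y\rangle_m .$$

The vector $x_{\max(s)}$ keeps the $s$ entries of $x$ of largest modulus, and $x_{-\max(s)}=x-x_{\max(s)}$.

The Fourier transform is $\widehat g(\omega)=\int \mathrm e^{\mathrm i\omega y}g(y)\,dy$, and $\phi$ is the characteristic function of the noise. We fix a real even Schwartz function $V$ with $\widehat V=1$ on $[-1,1]$ and $\widehat V=0$ outside $(-2,2)$. Set $V_T(y)=TV(Ty)$.

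## 2. Oracle Inequalities for a General Noise Density

We choose the unit of measurement so that

$$\mathbb P(|e_j|>1)\le1/10. \tag{2.1}$$

Let $\mathcal F_B$ consist of the densities that satisfy (2.1) and have total variation at most $B$. After rescaling, every density of bounded variation belongs to some $\mathcal F_B$.

**Definition 2.1.** Let $\|g\|_\star=\sum_{k\in\mathbb Z}\|g\|_{L_2[k,k+1]}$ be the Wiener amalgam norm. For a density $p$, put

$$E_p(T)=\inf\big\{\|p-g\|_\star:\ g\in L_1(\mathbb R),\ \operatorname{supp}\widehat g\subset[-T,T]\big\}.$$

The *bandwidth of $p$ at accuracy $\theta$* is $T_p(\theta)=\inf\{T>0:E_p(T)\le\theta\}$.

**Theorem 2.1.** *Assume (1.2). There are constants $c_B,C_B$, depending only on $B$, for which the following holds. Let $\eta\le c_B\varepsilon$, and let $\mathcal P\subset\mathcal F_B$ be covered by at most $\mathrm e^d$ balls of radius $\eta$ in $\|\cdot\|_\star$.*

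*With probability at least $1-\mathrm e^{-d}$ over $A$, there is one estimator such that, for every $p\in\mathcal P$ and all $x_0,f_0$ in (1.1),*

$$\|\hat x-x_0\|_2\le\frac{C\,\varepsilon}{T_p(C_B\,\eta/\varepsilon)}$$

*with probability at least $1-\mathrm e^{-d}$ over the noise. The constant $C$ is absolute.*

*The covering condition holds if $\mathcal P$ is a single density. If $m\le d^{4/3}$, it also holds for the whole class $\mathcal P=\{p\in\mathcal F_B:\int|y|p(y)\,dy\le B\}$.*

**Theorem 2.2.** *Assume (1.2). There is an absolute constant $c>0$ such that, for every $p\in\mathcal F_B$ and every deterministic matrix with $\|A\|_F^2\le2mn$,*

$$\mathcal R(A,\{p\})\ge\frac{c\,\varepsilon}{T_p(c\sqrt\varepsilon\,\eta)}.$$

A Gaussian matrix satisfies $\|A\|_F^2\le2mn$ with probability at least $1-\mathrm e^{-mn/8}$, so (1.3) follows.

**Corollary 2.1.** *Fix $\varepsilon\in(0,1/40]$ and one of the laws below. Let $m\le n$ and let $m/d$ be sufficiently large. With probability at least $1-2\mathrm e^{-d}$ over $A$, the minimax error has the following order, with constants depending on $\varepsilon$ and the law.*

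| Noise | $T_p(\theta)$ | $\mathcal R(A,\{p\})$ |
|---|---|---|
| Gaussian | $\sqrt{\log(1/\theta)}$ | $(\log(m/d))^{-1/2}$ |
| Cauchy | $\log(1/\theta)$ | $(\log(m/d))^{-1}$ |
| Laplace | $\theta^{-2/3}$ | $(d/m)^{1/3}$ |
| Gamma with shape $\gamma\ge1$ | $\theta^{-2/(2\gamma-1)}$ | $(d/m)^{1/(2\gamma-1)}$ |
| Uniform | $\theta^{-2}$ | $d/m$ |

**Remark 2.1.** Together, the two theorems form an oracle inequality. Consider an oracle that knows $p$ and may choose any matrix allowed in Theorem 2.2. Give it $m'$ measurements, with $m'/d$ large and the same corruption fraction. If $m'\le c'_B\varepsilon^3m$, the error bound of Theorem 2.1 is at most an absolute constant times the minimax error of this oracle.

### 2.1. Auxiliary results for the upper bound

The first lemma is a standard quantitative form of the generalized restricted isometry property [14], with the vector $\mathbf 1$ adjoined.

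**Lemma 2.1.** *With probability at least $1-\mathrm e^{-2d}$, for all unit $3s$-sparse $v$ and all nonempty $J\subset\{1,\dots,m\}$,*

$$\big|\|Av\|_m-1\big|+|\operatorname{av}(Av)|\le C\eta,\qquad \|(Av)_J\|_m\le C\eta+C\sqrt{\frac{|J|}m\log\frac{\mathrm em}{|J|}}. \tag{2.2}$$

*Proof.* Outside an event of probability $2\mathrm e^{-u^2/2}$, a $k\times3s$ Gaussian matrix maps every unit vector to a vector whose norm is within $\sqrt{3s}+u$ of $\sqrt k$ [12, Theorem 9.26]. Apply this to the column submatrices of $A$ and of the Gaussian row $\mathbf 1^\top A/\sqrt m$, with $u^2=Cd$. Apply it also to the submatrices with row set $J$, with $u^2=C(d+|J|\log(\mathrm em/|J|))$. A union bound finishes the proof. $\square$

Let $\mathcal S=\{h:\|h\|_0\le3s,\ \|h\|_2\le2\eta^{-2}\}$, and let $Z\sim\mathcal N(0,1)$.

**Lemma 2.2.** *Let $\mathcal D$ be a set of at most $\mathrm e^{6d}$ functions $\psi:\mathbb R\to\mathbb C$ that are bounded by $1/\eta$ and $\eta^{-3}$-Lipschitz.*

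*(i) Suppose that $|\psi|\le1$ for all $\psi\in\mathcal D$. With probability at least $1-\mathrm e^{-d}$, the matrix satisfies (2.2) and*

$$\Big|\frac1m\sum_j\psi(\langle a_j,h\rangle)-\mathbb E\psi(\|h\|_2Z)\Big|\le C\eta\qquad(h\in\mathcal S,\ \psi\in\mathcal D).$$

*(ii) Fix $f\in\mathbb R^m$ and a matrix satisfying (2.2). Suppose that $\mathbb E|\psi(y+e_1)|^2\le1$ for all $y\in\mathbb R$ and $\psi\in\mathcal D$. With probability at least $1-\mathrm e^{-2d}$, every average $\frac1m\sum_j\psi(\langle a_j,h\rangle+f_j+e_j)$, with $h\in\mathcal S$ and $\psi\in\mathcal D$, is within $C\eta$ of its expectation.*

*Proof.* Take an $\eta^4$-net of $\mathcal S$ within each support. Since $\eta^{-2}\le n/s$, the total number of points is at most $\binom n{3s}(6\eta^{-6})^{3s}\le\mathrm e^{Cd}$.

At a fixed point, the summands are independent, are bounded by $1/\eta$, and have variance at most one. For $L\ge1$, Bernstein's inequality bounds the probability of a deviation larger than $L\eta$ by $4\mathrm e^{-cLd}$. Take a union bound with a large constant $L$. By (2.2) and the Lipschitz bound, moving to a net point changes each average and its expectation by at most $2\eta$. $\square$

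For a set $\mathcal H$ of functions and a signed measure $\nu$, put $\|\nu\|_{\mathcal H}=\sup_{\psi\in\mathcal H}|\int\psi\,d\nu|$.

**Definition 2.2.** Let $\mathcal P$ be a family of laws satisfying (2.1). A translation-invariant set $\mathcal H$ of functions $\mathbb R\to\mathbb C$ is a *test class of frequency* $T\ge\eta$ for $\mathcal P$ if:

- (H1) each $\psi\in\mathcal H$ is bounded by $1/\eta$, is $\eta^{-3}$-Lipschitz, and satisfies $\int|\psi|^2d\mu\le1$ for all $\mu\in\mathcal P$;
- (H2) $\psi*V_T=0$ for each $\psi\in\mathcal H$;
- (H3) $\mathcal P$ is a union of at most $\mathrm e^{2d}$ sets of diameter at most $\eta$ in $\|\cdot\|_{\mathcal H}$.

The next proposition is the main tool for the upper bounds. It uses the fact that the residuals at $x_0+h$ and at $x_0-h$ have nearly the same distribution, whatever the noise law is.

**Proposition 2.1.** *Let a list of at most $\mathrm e^d$ test classes for $\mathcal P$ be given. With probability at least $1-\mathrm e^{-d}$ over $A$, there is an estimator with the following property. For all $\mu\in\mathcal P$ and all $x_0,f_0$ in (1.1), with probability at least $1-\mathrm e^{-d}$,*

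$$\|\hat x-x_0\|_2\le\frac CT\Big(\varepsilon+\frac{\eta}{\|\mu\|_{\mathcal H}}\Big)$$

*for every class $\mathcal H$ in the list with $\|\mu\|_{\mathcal H}\ge C\eta$. Here $T$ is the frequency of $\mathcal H$, and $C$ is absolute.*

*Proof.* **Step 1: the estimator.** For each class $\mathcal H$ and each set in (H3), fix a representative law $\mu^0$ and a function $\psi\in\mathcal H$ with $|\int\psi\,d\mu^0|\ge\|\mu^0\|_{\mathcal H}-\eta$. Let $\mathcal H^0$ be the set of chosen functions. Then

$$\max_{\psi\in\mathcal H^0}\Big|\int\psi\,d\mu\Big|\ge\|\mu\|_{\mathcal H}-3\eta\qquad(\mu\in\mathcal P). \tag{2.3}$$

For $\psi\in\mathcal H^0$, define

$$F_\psi(z)=\frac1m\sum_j\psi(b_j-\langle a_j,z\rangle),\qquad \Psi_\mu(y)=\int\psi(y+w)\,d\mu(w),\qquad G_{\psi,\mu}(r)=\mathbb E\Psi_\mu(rZ).$$

Translation invariance gives $|\Psi_\mu|\le\|\mu\|_{\mathcal H}\le1$. It also gives $|\Psi_\mu-\Psi_{\mu^0}|\le\eta$ for the representative $\mu^0$ of $\mu$.

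Call a pair $(x,\mu)$, with $x$ $s$-sparse and $\mu\in\mathcal P$, *admissible* if it satisfies two conditions. The first is that $|b_j-\langle a_j,x\rangle|\le2$ for at least $3m/4$ indices. The second is that

$$\big|F_\psi(z)-G_{\psi,\mu}(\|z-x\|_2)\big|\le2\varepsilon\|\mu\|_{\mathcal H}+C_1\eta \tag{2.4}$$

for all listed $\mathcal H$, all $\psi\in\mathcal H^0$, and all $2s$-sparse $z$ with $\|z-x\|_2\le\eta^{-2}$. Here $C_1$ is a large absolute constant.

Let $\hat x$ be the first component of an admissible pair, or zero if there is none. The true pair will satisfy the conditions with slack. The search can therefore be restricted to a countable dense set, which makes the choice measurable.

**Step 2: the true pair is admissible.** Apply Lemma 2.2(i) to the at most $\mathrm e^{5d}$ functions $\Psi_{\mu^0}$. Include one more Lipschitz function, lying between the indicators of $[-1/4,1/4]$ and $[-1/2,1/2]$. Since $\mathbb P(|Z|\le1/2)<0.4$, this last function gives

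$$\#\{j:|\langle a_j,v\rangle|\le1/4\}<m/2\quad\text{for every unit $2s$-sparse }v. \tag{2.5}$$

Fix such a matrix, and then fix $x_0,f_0,\mu$. By Hoeffding's inequality, at most $m/5$ noise entries exceed one in modulus, except with probability $\mathrm e^{-m/50}$. Since $t\le m/40$, the first condition holds.

Let $h=x_0-z$. By Lemma 2.2(ii), $F_\psi(z)$ is within $C\eta$ of $\frac1m\sum_j\Psi_\mu(\langle a_j,h\rangle+f_0(j))$. Removing $f_0$ changes this average by at most $2\varepsilon\|\mu\|_{\mathcal H}$. By the choice of $A$ and the bound $|\Psi_\mu-\Psi_{\mu^0}|\le\eta$, the resulting average is within $C\eta$ of $G_{\psi,\mu}(\|h\|_2)$. This proves (2.4).

**Step 3: admissible pairs are close.** Let $(x,\mu)$ and $(x',\mu')$ be admissible, with $\Delta=\|x-x'\|_2>0$. We have $|\langle a_j,x-x'\rangle|\le4$ for at least $m/2$ indices, so $\Delta\le16$ by (2.5).

Fix $\mathcal H$, and label the pairs so that $M:=\|\mu\|_{\mathcal H}\ge\|\mu'\|_{\mathcal H}$. Assume that $M\ge80C_1\eta$. By (2.3), there is $\psi\in\mathcal H^0$ such that $G=G_{\psi,\mu}$ satisfies $|G(0)|\ge3M/4$.

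Let $\gamma_r$ be the density of $rZ$. By (H2),

$$|G(r)|=\Big|\int\Psi_\mu\,(\gamma_r-\gamma_r*V_T)\Big|\le M\|\gamma_r'\|_1\int|yV_T(y)|\,dy\le\frac{CM}{rT}.$$

Hence $|G(r)|\le M/4$ for $r\ge C_2/T$, where $C_2$ is absolute.

Put $v=(x'-x)/\Delta$. For $0\le r\le C_2/T$, consider the $2s$-sparse points

$$z_-=x-rv,\qquad z_+=x+(r+2\Delta)v.$$

Their distances from $x$ are $r$ and $r+2\Delta$, and both are at distance $r+\Delta$ from $x'$. All these distances are at most $\eta^{-2}$. Apply (2.4) to both pairs at both points. The value $G_{\psi,\mu'}(r+\Delta)$ cancels, and we obtain

$$|G(r+2\Delta)-G(r)|\le\zeta:=8\varepsilon M+4C_1\eta\le M/4 .$$

Sum this over $r=0,2\Delta,\dots,2(k-1)\Delta$, where $k=\lceil C_2/(2T\Delta)\rceil$. This gives

$$\frac M2\le|G(0)-G(2k\Delta)|\le k\zeta\le\frac M4+\frac{C_2\zeta}{2T\Delta}.$$

Thus $\Delta\le2C_2\zeta/(TM)$. Apply this to the true pair and the selected pair. Since $M$ is at least the seminorm of the true law, the proposition follows. $\square$

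We also need some facts about the amalgam norm. For a finite signed measure $\nu$ of total variation $\|\nu\|$,

$$\max\{\|g\|_1,\|g\|_2\}\le\|g\|_\star\le C\|(1+|y|)g\|_2,\qquad\|\nu*g\|_\star\le2\|\nu\|\,\|g\|_\star. \tag{2.6}$$

These follow from the Cauchy–Schwarz and Minkowski inequalities.

**Lemma 2.3.** *Let $p\in\mathcal F_B$. Then:*

*(i) $\sum_k\sup_{[k,k+1]}p\le1+B$;*

*(ii) $E_p(2T)\le\|p-p*V_T\|_\star\le C\min\{E_p(T),(1+B)T^{-1/2}\}$;*

*(iii) $1/2\le T_p(\theta)\le C(1+B)^2\theta^{-2}$ for $0<\theta\le1/4$.*

*Proof.* On a unit interval, the supremum of $p$ is at most its integral plus its variation. This gives (i).

The first inequality in (ii) holds by definition. If $\widehat g$ is supported in $[-T,T]$, then $p-p*V_T=(p-g)-(p-g)*V_T$. So (2.6) gives the bound $CE_p(T)$.

For the other bound, let $v_k$ be the variation of $p$ on $[k-1,k+2]$, and let $|u|\le1$. On $[k,k+1]$, the function $|p-p(\cdot-u)|$ is at most $v_k$, and its integral is at most $|u|v_k$. Its $L_2$ norm there is thus at most $v_k\sqrt{|u|}$. Using (i) when $|u|>1$, we get

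$$\|p-p(\cdot-u)\|_\star\le3(1+B)\sqrt{|u|}\qquad(u\in\mathbb R).$$

Integration against $|V_T(u)|\,du$ completes (ii).

The upper bound in (iii) follows from (ii). For the lower bound, suppose that $E_p(T)\le1/4$. Then some $g$ with spectrum in $[-T,T]$ satisfies $\|p-g\|_1\le0.3$. By (2.1) and Fourier inversion,

$$0.6\le\int_{-1}^1|g|\le\frac{2T}\pi\|g\|_1\le T.\qquad\square$$

### 2.2. Proof of Theorem 2.1

Put $U=\eta^{-2}$ and $\|\chi\|_\circ=\sup_y\|\chi\|_{L_2[y,y+1]}$. For real $g$,

$$\|g\|_\star/\sqrt2\le\sup_{\|\chi\|_\circ\le1}\Big|\int\chi g\Big|\le\|g\|_\star. \tag{2.7}$$

For the left inequality, take $\chi=g/(\sqrt2\|g\|_{L_2[k,k+1]})$ on each interval $[k,k+1)$ where the denominator is nonzero.

For each power of two $T\in[1/16,U/2]$, define

$$\mathcal H_T=\{c_*\,\chi*(V_U-V_{2T}):\ \|\chi\|_\circ\le1\},$$

where $c_*>0$ is sufficiently small in terms of $B$. This set is translation invariant. We check that it is a test class of frequency $T$.

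By (2.6), $\|V_S\|_\star\lesssim S^{1/2}$ and $\|V_S'\|_\star\lesssim S^{3/2}$ for $S\ge1/8$. Hence every $\psi\in\mathcal H_T$ satisfies $|\psi|\le Cc_*/\eta$ and $|\psi'|\le Cc_*\eta^{-3}$. Also $\|\psi\|_\circ\le Cc_*$, so Lemma 2.3(i) gives $\int|\psi|^2p\le1$. This is (H1).

Condition (H2) holds because $\widehat V_U-\widehat V_{2T}$ vanishes on $[-2T,2T]$. Finally, (2.6) and (2.7) give $\|p-q\|_{\mathcal H_T}\le\frac12\|p-q\|_\star$, so (H3) follows from the covering assumption.

By (2.7) and Lemma 2.3(ii),

$$\|p\|_{\mathcal H_T}\ge\frac{c_*}{\sqrt2}\|p*(V_U-V_{2T})\|_\star\ge\frac{c_*}{\sqrt2}\big(E_p(4T)-C(1+B)\eta\big). \tag{2.8}$$

Set $\theta=C_B\eta/\varepsilon$. If $C_B$ is large and $c_B\le1/(4C_B)$, Lemma 2.3(iii) gives $1/2\le T_p(\theta)\le U$. So the list contains a frequency with $T_p(\theta)/8\le T<T_p(\theta)/4$. For this frequency, $E_p(4T)>\theta$. With $C_B$ large enough, (2.8) then gives $\|p\|_{\mathcal H_T}\ge C\eta/\varepsilon$, and Proposition 2.1 yields the error bound.

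It remains to cover the whole class. Let $p\in\mathcal F_B$ satisfy $\int|y|p\le B$, and let $R$ be a positive integer. We approximate $p$ in $\|\cdot\|_\star$ in three steps.

1. Restrict $p$ to $[-R,R]$. By Cauchy–Schwarz, Lemma 2.3(i) and Markov's inequality, the error is at most $\sqrt{(1+B)B/R}$.
2. Average over cells of length $1/R$. The error is at most $B/\sqrt R$.
3. Round the cell values, which lie in $[0,B]$, down to multiples of $R^{-2}$. The error is at most $2/R$.

For $R=\lceil C_B'\eta^{-2}\rceil$, the total error is at most $\eta$. When $\eta$ is small in terms of $B$, the number of resulting functions is at most

$$(BR^2+1)^{2R^2}\le\exp(\eta^{-6}).$$

If $m\le d^{4/3}$, then $\eta^{-6}=(m/d)^3\le d$. $\square$

### 2.3. Auxiliary results for the lower bound

We first show that rare corruptions can hide all small shifts at all low frequencies simultaneously.

**Lemma 2.4.** *There is an absolute constant $\kappa$ with the following property. For $T>0$ and $0<\alpha\le1/2$, there are probability measures $\nu_u$ and $\pi_u$, $u\in\mathbb R$, such that $\pi_u$ is supported in $[-1/T,1/T]$ and*

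$$\nu_u(\{u\})\ge1-2\alpha-\frac{\kappa T^2u^2}\alpha,\qquad \nu_u-\nu_0=(1-\alpha)(\pi_u-\delta_0)*(\delta_0-V_T). \tag{2.9}$$

*In particular, $\widehat\nu_u=\widehat\nu_0$ on $[-T,T]$.*

*Proof.* By scaling, take $T=1$. Put

$$H(y)=\sup_{|z|\le1}|V''(y-z)|,\qquad\kappa=\int H,\qquad q=\alpha+\frac{\kappa u^2}\alpha .$$

Note that $\kappa\ge\|V''\|_1\ge\widehat V(1)=1$. If $q\ge1$, set $\pi_u=\delta_0$. Otherwise, set

$$\pi_u=(1-q)\delta_u+q\,\delta_{-u(1-q)/q}.$$

The measure $\pi_u$ has mean zero and variance at most $u^2/q\le\alpha/\kappa$. Its atoms have modulus at most $|u|/q\le1/(2\sqrt\kappa)\le1$. Taylor's formula therefore gives $|\pi_u*V-V|\le\alpha H/(2\kappa)$. It follows that

$$\nu_u=(1-\alpha)\pi_u+\Big[\frac\alpha\kappa H-(1-\alpha)(\pi_u*V-V)\Big]dy$$

is nonnegative and has mass one. Its mass at $u$ is at least $1-\alpha-q$. Since $\pi_0=\delta_0$, the identity in (2.9) follows. $\square$

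As in [4], a random sparse signal lets us treat every matrix at once.

**Lemma 2.5.** *Let $\|A\|_F^2\le2mn$. Take $\nu_u$ from Lemma 2.4 with $\alpha=\varepsilon/40$. Let $Q$ be any probability measure, and put $\tilde\nu_u=(1-\alpha)\nu_u+\alpha Q$. Suppose that some probability measure $P_0$ satisfies*

$$\mathrm{KL}(\tilde\nu_u*\mu\,\|\,P_0)\le\eta^2/100\quad\text{for all }u.$$

*Then $\mathcal R(A,\{\mu\})\ge c\varepsilon/T$.*

*Proof.* Put $\delta=\alpha/(T\sqrt{2\kappa})$. Draw $x_0$ uniformly among the vectors with exactly $s$ nonzero entries, each equal to $\pm\delta/\sqrt s$. Given $x_0$, let $u=Ax_0$, draw independent $y_j\sim\tilde\nu_{u_j}$, and set $f_0=y-u$.

Since $\mathbb E\|u\|_2^2=\delta^2\|A\|_F^2/n\le2m\delta^2$, we obtain from (2.9)

$$\mathbb E\|f_0\|_0\le3\alpha m+2m\kappa T^2\delta^2/\alpha=t/10.$$

So $\|f_0\|_0\le t$ with probability at least $0.9$.

Given $x_0$, the observations are independent with laws $\tilde\nu_{u_j}*\mu$. Comparison with $P_0^{\otimes m}$ bounds the mutual information by $I(x_0;b)\le d/100$.

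Two points of the prior that lie in one open ball of radius $\delta/4$ have supports sharing more than $s/2$ indices. Such a ball therefore has prior mass at most $2^s(s/n)^{s/2}\le\mathrm e^{-d/4}$, because $n/s\ge\eta^{-2}$ is large. By Fano's inequality, every estimator satisfies

$$\mathbb P\big(\|\hat x-x_0\|_2<\delta/4\big)\le\frac{d/100+\log2}{d/4}\le\frac12,$$

where we used that $d\ge\log(\mathrm en)$ is large. If $\mathcal R(A,\{\mu\})<\delta/4$, some estimator would make this probability at least $0.9^2$, a contradiction. $\square$

### 2.4. Proofs of Theorem 2.2 and Corollary 2.1

*Proof of Theorem 2.2.* Let $\theta=c\sqrt\varepsilon\,\eta$, $T=2T_p(\theta)$ and $D=p-p*V_T$. By Lemma 2.3, $T\ge1$ and $\|D\|_\star\le C\theta$. Put

$$w_k=\|D\|_{L_2[k-1,k+2]},\qquad w=\sum_kw_k\le3\|D\|_\star .$$

By (2.9), for any choice of $Q$,

$$(\tilde\nu_u-\tilde\nu_0)*p=(1-\alpha)^2(\pi_u-\delta_0)*D .$$

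Since $\pi_u$ is supported in $[-1,1]$, this function has $L_2$ norm at most $2w_k$ on $[k,k+1]$. If $w=0$, Lemma 2.5 applies at once.

Otherwise, let $Q$ be the mixture of the uniform laws on $[k-1,k+2]$ with weights $w_k/w$. By (2.1), the density of $P_0=\tilde\nu_0*p$ is at least $0.3\,\alpha w_k/w$ on $[k,k+1]$. Bounding the relative entropy by the $\chi^2$ divergence gives

$$\mathrm{KL}(\tilde\nu_u*p\,\|\,P_0)\le\sum_{k:w_k>0}\frac{4w_k^2}{0.3\,\alpha w_k/w}=\frac{40w^2}{3\alpha}\le\frac{C\theta^2}{\varepsilon}.$$

For small $c$, this is at most $\eta^2/100$. Lemma 2.5 completes the proof. $\square$

*Proof of Corollary 2.1.* For the listed laws and $T\ge1$, Plancherel's identity and (2.6) give

$$E_p(T)^2\gtrsim\int_{|\omega|>T}|\phi|^2,\qquad E_p(2T)^2\le\|p-p*V_T\|_\star^2\lesssim\int_{|\omega|>T}\big(|\phi|^2+|\phi'|^2\big).$$

Up to scale and location, the characteristic functions are $\mathrm e^{-\omega^2/2}$, $\mathrm e^{-|\omega|}$, $(1+\omega^2)^{-1}$, $(1-\mathrm i\omega)^{-\gamma}$ and $\sin\omega/\omega$. Integration gives the second column of the table, and (1.3) gives the third. $\square$

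## 3. Minimax Rates under Moment Conditions

We now drop the assumption that the noise has a density. Let

$$0<\sigma_1\le\sigma_2\le\cdots,\qquad\sigma_{2k}\le K\sigma_k\quad(k\ge1). \tag{3.1}$$

Put $L_0=1$, $L_k=\sigma_1\cdots\sigma_k$ and $\Lambda_N=\sum_{k\le N}1/\sigma_k$. Let $\mathcal M$ be the class of all laws with $\mathbb E|e_j|^k\le L_k$ for every $k\ge1$. In this section and the next, constants may depend on $K$, including the one in (1.2).

**Theorem 3.1.** *Assume (1.2), (3.1) and $\varepsilon\ge\sqrt\eta$, and let $N=\lceil\log(m/d)\rceil$. With probability at least $1-2\mathrm e^{-d}$ over $A$,*

$$\mathcal R(A,\mathcal M)\asymp\frac{\varepsilon}{\Lambda_N}.$$

*The estimator uses no information about the noise other than $\sigma_1$. The lower bound holds for every matrix with $\|A\|_F^2\le2mn$, and already for one known symmetric law in $\mathcal M$, which depends on $N$.*

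**Remark 3.1.** At fixed $\varepsilon\le1/40$, this error tends to zero as $m/d\to\infty$ if and only if $\sum_k1/\sigma_k=\infty$. This is Carleman's condition for the sequence $(L_k)$. The main examples are as follows.

| Noise class | $\sigma_k$ | $\mathcal R(A,\mathcal M)$ |
|---|---|---|
| Bounded | $\sigma$ | $\sigma\varepsilon/\log(m/d)$ |
| Sub-Gaussian | $\sigma\sqrt k$ | $\sigma\varepsilon/\sqrt{\log(m/d)}$ |
| Sub-exponential | $\sigma k$ | $\sigma\varepsilon/\log\log(m/d)$ |
| Heavier tails | $\sigma k^\gamma$, $\gamma>1$ | $\sigma\varepsilon$ |

By Corollary 2.1, at fixed $\varepsilon$ an unknown sub-Gaussian law costs only a constant factor more than a known Gaussian law.

### 3.1. Auxiliary results for moment classes

The first lemma says that moment bounds prevent $\phi$ from being too small on a whole octave. It is a quantitative form of the Denjoy–Carleman theorem. The method is due to Bang [1]; see also [17].

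**Lemma 3.1.** *There is $C_K\ge1$ such that, for every law in $\mathcal M$, every integer $N\ge1$ and every $0<W\le\Lambda_N/8$,*

$$\max_{W\le\omega\le2W}|\phi(\omega)|\ge\mathrm e^{-C_KN}.$$

*Proof.* We have $|\phi^{(k)}|\le L_k$. Hence

$$\Gamma(\omega)=\max_{k\ge0}\frac{|\phi^{(k)}(\omega)|}{2^kL_k}$$

is continuous, and $\Gamma(0)=1$. We claim that

$$\Gamma(\omega)>2^{-N}\quad\text{for }0\le\omega<\Lambda_N/4. \tag{3.2}$$

Suppose that $\Gamma$ reaches $2^{-N}$ on $[0,\infty)$. For $1\le q\le N$, let $\omega_q''$ be the first point at which $\Gamma=2^{-q}$. Let $\omega_q'$ be the last earlier point at which $\Gamma=2^{1-q}$. The intervals $[\omega_q',\omega_q'']$ have disjoint interiors, and $\Gamma\le2^{1-q}$ on the $q$th one.

At $\omega_q'$, the maximum defining $\Gamma$ is attained at some $k\le q-1$. Across the interval, $|\phi^{(k)}|$ drops by at least $2^{k-q}L_k$, while $|\phi^{(k+1)}|\le2^{k-q+2}L_{k+1}$. So the interval has length at least $1/(4\sigma_{k+1})\ge1/(4\sigma_q)$. Summing over $q$ proves (3.2).

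If $W\le1/(8\sigma_1)$, then $|\phi(W)|\ge7/8$ and we are done. Otherwise, we may replace $N$ by the least integer with $W\le\Lambda_N/8$. Then $N\ge2$ and

$$W>\Lambda_{N-1}/8\ge N/(16\sigma_{2N}).$$

Put $\omega_0=3W/2$, $\ell=N/(100\sigma_{2N})\le W/2$ and $\gamma=\max_{[W,2W]}|\phi|$. By (3.2), some $k<N$ satisfies $|\phi^{(k)}(\omega_0)|\ge2^{-N}L_k$.

Let $P$ be the Taylor polynomial of $\phi$ at $\omega_0$ of degree $2N-1$. On $[\omega_0-\ell,\omega_0+\ell]$, it is bounded by $\gamma+L_{2N}\ell^{2N}/(2N)!$. By Bernstein's inequality on ellipses, a polynomial of degree at most $2N$ that is bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^{2N}\le9^N$ on the unit disc. Cauchy's estimate therefore gives

$$2^{-N}L_k\le\frac{9^Nk!}{\ell^k}\Big(\gamma+\frac{L_{2N}\ell^{2N}}{(2N)!}\Big).$$

Since $2N-k\ge N$, the contribution of the remainder is at most

$$9^NL_k\frac{(\sigma_{2N}\ell)^{2N-k}}{(2N-k)!}\le\Big(\frac{9\mathrm e}{100}\Big)^NL_k\le2^{-N-1}L_k.$$

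Using $k!\le N^k$, we conclude that

$$\gamma\ge\frac{L_k\ell^k}{2\cdot18^Nk!}\ge\frac1{2\cdot1800^N}\prod_{j\le N}\frac{\sigma_j}{\sigma_{2N}}.$$

By (3.1), $\sigma_{2N}/\sigma_j\le(4N/j)^{\log_2K}$. Since $\prod_{j\le N}(4N/j)\le(4\mathrm e)^N$, the lemma follows. $\square$

In the other direction, the classical product of sinc functions gives a nearly band-limited member of $\mathcal M$.

**Lemma 3.2.** *For every $N\ge1$, there are a symmetric law $\mu\in\mathcal M$ and a law $\mu_*$ such that $\mu\le\mu_*/(1-3^{-N})$ and $\widehat\mu_*$ vanishes outside $[-36\Lambda_N,36\Lambda_N]$.*

*Proof.* Write $\Lambda=\Lambda_N$ and $\operatorname{sinc}y=\sin y/y$. Let $Y$ have density proportional to

$$g(y)=\operatorname{sinc}^2(\Lambda y)\prod_{j\le N}\operatorname{sinc}^2(y/\sigma_j).$$

The spectrum of $g$ lies in $[-4\Lambda,4\Lambda]$. For $|y|\le1/\Lambda$, we have $g(y)\ge1-\frac23\Lambda^2y^2$, so $\int g\ge14/(9\Lambda)$. For $k\le N$,

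$$\int|y|^kg(y)\,dy\le L_k\int\operatorname{sinc}^2(\Lambda y)\,dy=\pi L_k/\Lambda .$$

Hence $\mathbb E|Y|^k\le3L_k$ for $k\le N$.

Let $\mu_*$ be the law of $Y/9$. By Markov's inequality, its mass outside $[-\sigma_N,\sigma_N]$ is at most $3\cdot9^{-N}\le3^{-N}$. Let $\mu$ be $\mu_*$ conditioned on this interval. For $1\le k\le N$, its $k$th absolute moment is at most $\frac32\cdot3\cdot9^{-k}L_k\le L_k$. For $k>N$, it is at most $\sigma_N^{k-N}L_N\le L_k$. $\square$

### 3.2. Proof of Theorem 3.1

Rescale so that $\sigma_1=1/10$. Then every law in $\mathcal M$ satisfies (2.1), and its characteristic function is $1$-Lipschitz.

Put $N'=\lfloor\log(1/\eta)/(4C_K)\rfloor$ and $W_*=\Lambda_{N'}/8$. Since $1/\sigma_k$ is nonincreasing, $\Lambda_{N'}\ge(N'/N)\Lambda_N$. Together with Lemma 3.1, this gives

$$W_*\asymp\Lambda_N,\qquad1\le W_*\le10N,\qquad\max_{[W,2W]}|\phi|\ge\eta^{1/4}\quad(0<W\le W_*). \tag{3.3}$$

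For $\omega\in\eta\mathbb Z\cap[1,1/\eta]$, let $\mathcal H_\omega=\{\zeta\mathrm e^{\mathrm i\omega y}:|\zeta|=1\}$. This is a test class of frequency $\omega/2$ for the family of all laws satisfying (2.1). Indeed, (H1) and (H2) are immediate, and (H3) only requires covering the unit disc by sets of diameter $\eta$. There are at most $\eta^{-2}\le\mathrm e^d$ classes, and $\|\mu\|_{\mathcal H_\omega}=|\phi(\omega)|$.

By (3.3), some listed $\omega\ge W_*$ has $|\phi(\omega)|\ge\eta^{1/4}-\eta\ge\sqrt\eta$. Proposition 2.1 gives

$$\|\hat x-x_0\|_2\lesssim(\varepsilon+\sqrt\eta)/W_*\lesssim\varepsilon/\Lambda_N.$$

For the lower bound, take $\mu$ and $\mu_*$ from Lemma 3.2 with $2N$ in place of $N$. Use Lemma 2.5 with $T=36\Lambda_{2N}\le72\Lambda_N$ and $Q=\delta_0$. By Lemma 2.4, the law $P_0=\tilde\nu_u*\mu_*$ does not depend on $u$. Since $\tilde\nu_u*\mu\le P_0/(1-9^{-N})$,

$$\mathrm{KL}(\tilde\nu_u*\mu\,\|\,P_0)\le-\log(1-9^{-N})\le2\eta^4\le\eta^2/100.$$

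Therefore $\mathcal R(A,\{\mu\})\gtrsim\varepsilon/\Lambda_N$. $\square$

## 4. Polynomial-Time Recovery of Approximately Sparse Signals

The estimator of Proposition 2.1 uses an exhaustive search. For moment classes, it can be replaced by an iteration. We keep the normalization $\sigma_1=1/10$. For a frequency $\omega>0$ and a vector $x$, put

$$z_j=\mathrm e^{\mathrm i\omega(b-Ax)_j},\qquad F_\omega(x)=\operatorname{av}(z),\qquad x^+=\Big(x+\frac1{m\omega}A^\top\operatorname{Im}\frac z{\operatorname{av}(z)}\Big)_{\max(s)}. \tag{4.1}$$

This is a hard thresholding step [2] for maximizing $\omega^{-2}\log|F_\omega(x)|$, the functional least squares criterion of Chambers and Heathcote [7]. We apply it at increasing frequencies, and Lemma 3.1 supplies a usable frequency in each octave.

Start from $x=0$. Let $W_0$ be the largest power of two not exceeding $\eta/(\|b\|_m+\eta^{-2})$. For the levels $W=W_0,2W_0,4W_0,\dots$ up to $1/\eta$, proceed as follows.

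1. Choose $\omega\in\{W(1+k/m):0\le k\le m\}$ to maximize $|F_\omega(x)|$. Stop if the maximum is below $\sqrt\eta$.
2. Starting from $x$, apply (4.1) $\lceil\log m\rceil$ times at this frequency. Call the result $x'$.
3. Stop if a division by zero occurred or if $\|x'-x\|_2>1/W$. Otherwise, replace $x$ by $x'$.

The output $\hat x$ is the last value of $x$.

**Theorem 4.1.** *Assume (1.2), (3.1) and $\sqrt\eta\le\varepsilon\le c$, and let $N=\lceil\log(m/d)\rceil$. Let $A$ be any matrix satisfying (2.2). For every $x_0\in\mathbb R^n$, every $t$-sparse $f_0$ and every noise law in $\mathcal M$, with probability at least $1-\mathrm e^{-d}$,*

$$\|\hat x-x_0\|_2\lesssim\frac{\varepsilon\sqrt{\log(1/\varepsilon)}}{\Lambda_N}+\|(x_0)_{-\max(s)}\|_2+\|A(x_0)_{-\max(s)}\|_m .$$

*The algorithm uses only $A$, $b$, $s$ and $\sigma_1$. It performs $O\big(mn\log m\cdot\log(m+\|b\|_2/\sigma_1)\big)$ arithmetic operations and trigonometric evaluations.*

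**Remark 4.1.** If $A$ is Gaussian and independent of $x_0$, the last term is at most $2\|(x_0)_{-\max(s)}\|_2$ with probability at least $1-\mathrm e^{-m/2}$. For sparse signals and fixed small $\varepsilon$, the bound matches the minimax rate of Theorem 3.1.

### 4.1. Auxiliary results for the iteration

Write $x_*=(x_0)_{\max(s)}$, $\tau=\|A(x_0-x_*)\|_m$ and $\beta=\varepsilon\sqrt{\log(1/\varepsilon)}\ge\sqrt\eta$. Let $y_j=\mathrm e^{\mathrm i\omega(A(x_0-x)+f_0)_j}$ be the noiseless counterpart of $z_j$.

**Lemma 4.1.** *With probability at least $1-\mathrm e^{-d}$, at most $2d$ noise entries exceed $\eta^{-2}$ in modulus, and*

$$|\langle q,z-\phi(\omega)y\rangle_m|\le C\eta. \tag{4.2}$$

*The bound (4.2) holds simultaneously for every grid frequency of every dyadic level $W\le1/\eta$, every $s$-sparse $x$ with $\omega\|x-x_*\|_2\le1$, and every $q$ equal to $\mathbf 1$ or to $Av$ with $v$ unit and $2s$-sparse.*

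*Proof.* By Markov's inequality, the expected number of large noise entries is at most $d/10$. Chernoff's bound gives the first assertion, except with probability $\mathrm e^{-3d}$.

We have $z_j-\phi y_j=y_j(\mathrm e^{\mathrm i\omega e_j}-\phi)$ and $\|q\|_m\le2$. If $\omega\le\eta^3$, the first assertion gives $\|z-\phi y\|_m\le C\eta$, and (4.2) follows by Cauchy–Schwarz.

There are at most $\mathrm e^{2d}$ other grid frequencies. For fixed $\omega,x,q$, Hoeffding's inequality bounds the probability of a deviation larger than $L\eta$ by $4\mathrm e^{-cL^2d}$. Take $\eta$-nets for $v$ and for $\omega(x-x_*)$ within each support. They contain at most $\mathrm e^{Cd}$ pairs. By (2.2), passing to the nets changes the left side of (4.2) by at most $C\eta$. A union bound finishes the proof. $\square$

**Lemma 4.2.** *There are constants $\rho,c_1\in(0,1/2)$ for which the following holds on the event of Lemma 4.1. Let $x$ be $s$-sparse, and let $\omega$ be a grid frequency with $\omega\|x-x_*\|_2\le\rho$ and $\omega\tau+\beta\le c_1$. Then:*

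*(i) $|F_\omega(x)-\phi(\omega)|\le|\phi(\omega)|/4+C\eta$;*

*(ii) if $|\phi(\omega)|\ge\sqrt\eta/2$, then $F_\omega(x)\ne0$ and*

$$\|x^+-x_*\|_2\le\tfrac15\|x-x_*\|_2+C_3(\tau+\beta/\omega).$$

*Proof.* Put $h=x_*-x$ and $a=\omega\|h\|_2$. Decompose

$$y=\mathbf 1+\mathrm i\omega Ah+r+g,\qquad r=\mathrm e^{\mathrm i\omega A(x_0-x)}-\mathbf 1-\mathrm i\omega Ah,$$

where the exponential acts entrywise. The vector $g$ is supported on $\operatorname{supp}f_0$ and bounded by two. By (2.2) and Cauchy–Schwarz, $|\langle q,g\rangle_m|\le C\beta$ for all $q$ in Lemma 4.1.

At most $4\rho m$ indices satisfy $\omega|(Ah)_j|>\sqrt\rho$. On these indices, use $|\mathrm e^{\mathrm iu}-1-\mathrm iu|\le2|u|$ and (2.2). On the others, use $|\mathrm e^{\mathrm iu}-1-\mathrm iu|\le\sqrt\rho\,|u|/2$. For small $\rho$ and $\eta$, this gives

$$\|r\|_m\le\omega\tau+Ca\big(\eta+\sqrt{\rho\log(1/\rho)}\big)\le\omega\tau+a/100.$$

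Consequently,

$$|\operatorname{av}(y)-1|\le a/50+C(\omega\tau+\beta)\le1/4,$$

and (i) follows from (4.2).

Now assume that $|\phi(\omega)|\ge\sqrt\eta/2$. After division by $\phi(\omega)$, the error in (4.2) is at most $C\beta$. Hence

$$\operatorname{av}(z)/\phi=1+\zeta,\qquad|\zeta|\le a/50+C(\omega\tau+\beta)\le1/2 .$$

In particular, $x^+$ is well defined.

Let $v$ be a unit vector supported on $S=\operatorname{supp}x^+\cup\operatorname{supp}x_*$. The supports of $v$ and $h$ together contain at most $3s$ indices. By (2.2) and polarization, $|\langle Av,Ah\rangle_m-\langle v,h\rangle|\le\|h\|_2/100$. Setting $w=\operatorname{av}(Av)+\mathrm i\omega\langle v,h\rangle$, we get

$$\langle Av,z\rangle_m/\phi=w+\zeta',\qquad|\zeta'|\le3a/100+C(\omega\tau+\beta).$$

Since $|w|\le1$,

$$\Big|\frac{\langle Av,z\rangle_m}{\operatorname{av}(z)}-w\Big|=\frac{|\zeta'-w\zeta|}{|1+\zeta|}\le\frac a{10}+C(\omega\tau+\beta).$$

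Let $\tilde x$ be the vector in (4.1) before thresholding. Take imaginary parts, divide by $\omega$ and maximize over $v$. This gives

$$\|(\tilde x-x_*)_S\|_2\le\|h\|_2/10+C(\tau+\beta/\omega).$$

Since $x^+$ is a best $s$-sparse approximation of $\tilde x_S$, we have $\|x^+-x_*\|_2\le2\|(\tilde x-x_*)_S\|_2$. This proves (ii). $\square$

### 4.2. Proof of Theorem 4.1

We work on the event of Lemma 4.1. Decrease $c_1$ so that $c_1\le\rho/4$ and $C_3c_1\le\rho/16$. Since $\varepsilon$ is small, $\beta\le c_1/2$. Call a level $W$ *regular* if $4W\tau\le c_1$.

Let $J$ be the set of indices with $f_0(j)\ne0$ or $|e_j|>\eta^{-2}$. Since $|J|\le t+2d$, (2.2) gives

$$\tfrac12\|x_*\|_2\le\|(Ax_*)_{J^c}\|_m\le\|b\|_m+\eta^{-2}+\tau .$$

Thus $\|x_*\|_2\le2\eta/W_0+2\tau$.

If $W_0$ is not regular, then $1/W_0\lesssim\tau$. Step 3 of the algorithm ensures that $\|\hat x\|_2\le2/W_0$. So $\|\hat x-x_*\|_2\lesssim\tau$, which suffices.

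Assume now that $W_0$ is regular. Then the bound

$$\|x-x_*\|_2\le\rho/(2W) \tag{4.3}$$

holds at the start of the first level.

Suppose that (4.3) holds at the start of a regular level $W$. Lemma 4.2 then applies at every frequency of this level. If $W\le W_*$, then (3.3) and Lemma 4.2(i) give a grid frequency with

$$|F_\omega(x)|\ge\tfrac34(\eta^{1/4}-\eta)-C\eta\ge\sqrt\eta,$$

so the algorithm does not stop in Step 1.

Whenever it does not stop in Step 1, Lemma 4.2(i) shows that the selected frequency satisfies $|\phi(\omega)|\ge\sqrt\eta/2$. By Lemma 4.2(ii), all inner iterates stay within $\rho/\omega$ of $x_*$, and

$$\|x'-x_*\|_2\le\frac{\rho}{m\omega}+\frac54C_3\Big(\tau+\frac\beta\omega\Big)\le\min\Big\{\frac\rho{4W},\ C\Big(\tau+\frac\beta W\Big)\Big\}. \tag{4.4}$$

Hence Step 3 accepts $x'$, and (4.3) holds at the next level.

Since $W_0\le W_*$, the first level is completed. Let $W_1$ be the last completed regular level. There are two cases.

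- If $2W_1$ is regular, the algorithm makes no further update. By the argument above, this is possible only if $2W_1>W_*$. Then (4.4) gives $\|\hat x-x_*\|_2\lesssim\tau+\beta/W_*$.
- If $2W_1$ is not regular, then $1/W_1\lesssim\tau$. All later updates together move the estimate by at most $1/W_1$. Then (4.4) gives $\|\hat x-x_*\|_2\lesssim\tau$.

Since $W_*\asymp\Lambda_N$, the error bound follows by the triangle inequality. There are $O(\log(m+\|b\|_2))$ levels, and each costs $O(mn\log m)$ operations. $\square$

## 5. Conclusions and Comments

We determined how much a small fixed fraction of gross errors costs the signal when the noise is i.i.d. and the errors do not depend on its realization. For each density of bounded variation, the minimax error is governed by the bandwidth in (1.3). For $m\le d^{4/3}$, it can be attained knowing only bounds on the scale, first absolute moment and variation of the density (Theorems 2.1 and 2.2). For doubling moment classes and $\varepsilon\ge\sqrt\eta$, the bandwidth is replaced by the partial Carleman sum in (1.4) (Theorem 3.1). For fixed small $\varepsilon$, this rate is attained in polynomial time (Theorem 4.1).

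Some questions remain open. The two arguments of $T_p$ in (1.3) differ by a factor of order $\varepsilon^{3/2}$, so the exact rate for a general density as $\varepsilon\to0$ is not determined here. We have not optimized the restrictions $\varepsilon\le1/40$ and $m\le d^{4/3}$. We also do not know whether the bound of Theorem 2.1 can be attained efficiently for every density, or whether the factor $\sqrt{\log(1/\varepsilon)}$ in Theorem 4.1 is necessary.
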